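# A Short Proof of an Exponential Bound for Random Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Migdashiev–Ostrovsky tail bound for a normed sum of i.i.d. centered variables with finite variance, the number of summands being random and independent of them. The proof uses one Taylor inequality and Markov's inequality. It yields the original bound in the original normalization $\sigma=1$, and a scale-invariant bound for every variance. We also recover the geometric and Poisson examples without the saddle-point method, and correct the lower bounds stated for them.

*Key words:* random sum, exponential estimate, self-normalization, geometric law, Poisson law.

## 1. Introduction.

Consider i.i.d. random variables $\xi,\xi(1),\xi(2),\ldots$ with $\mathbf E\xi=0$ and $\mathbf E\xi^2=\sigma^2\in(0,\infty)$. Let $\eta\ge1$ be an integer-valued variable, independent of them, with mean $A\in[2,\infty)$. Write

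$$
S=\frac1{\sigma\sqrt A}\sum_{i=1}^{\eta}\xi(i),\qquad
T(\tau,x)=\max_\pm\mathbf P(\pm\tau\ge x),\qquad R(x)=T(\xi,x).
$$

For $z\ge0$ put

$$
H(z)=-\int_{(z,\infty)}y^2\,dR(y)=z^2R(z+)+2\int_z^\infty yR(y)\,dy .
$$

Since $R$ dominates each tail of $\xi$,

$$
\mathbf E[\xi^2;\ \xi>z]\le H(z),\qquad \mathbf E[\xi^2;\ \xi<-z]\le H(z). \tag{1}
$$

Allowing the value $+\infty$, define

$$
\varphi(\lambda)=\max_\pm\log\mathbf Ee^{\pm\lambda\xi},\qquad
\chi(\lambda)=\sup_{n\ge1}n\varphi(\lambda/\sqrt n),\qquad
\chi^*(t)=\sup_\lambda(\lambda t-\chi(\lambda)),
$$

$$
W[R](t)=\min\Big\{1,\ 4\inf_{z>0}\big[e^{-t^2/(8z^2)}+H(z)\big]\Big\},\qquad
Q[R](t)=\min\big\{W[R](t),\,e^{-\chi^*(t)}\big\}.
$$

The main result, Theorem 1, of (Migdashiev, Ostrovsky, 2004) is

$$
T(S,x)\le\mathbf E\,Q[R]\big(\sigma x\sqrt{A/\eta}\big),\qquad x\ge0. \tag{2}
$$

The version uniform in $A$ follows by taking suprema on both sides. Their proof sets $\sigma=1$. Some normalization is needed, because $W$ is not scale invariant: the Remark in Section 2 shows that (2) holds for all laws exactly when $\sigma^2\ge1/2$.

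**The aim of this note is a short proof of (2), with its constants, that quotes no concentration inequality.**

The original proof conditions on $\eta$ and cites a bound for non-random sums, which contains all the work. The part of that bound involving $W$ comes from the truncation method of (Lesigne, Volný, 2001), written out in (Ostrovsky, 2004, Lemma 1). Each summand is cut into two pieces and both are recentered. The Azuma–Hoeffding inequality handles one of the resulting sums, while orthogonality and Chebyshev's inequality handle the other. That argument is given for $t\ge2$, so the small values of $x\sqrt{A/\eta}$ need a further check.

We leave the sum whole and subtract the squares of its positive terms in the exponent. This removes the decomposition, the recentering, Hoeffding's lemma and the restriction on $t$. The device comes from self-normalized martingales (Bercu, Touati, 2008). The one-sided estimate used here is due to (Delyon, 2009), and inequality (4) below appears in (Fan, Grama, Liu, 2017, proof of Lemma 4.1).

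The closest earlier argument is (Giraudo, 2019, Proposition 2.3). It obtains a bound of the same shape for martingales from a self-normalized maximal inequality, convex ordering and a coupling theorem. Our observation is that for (2) the one-sided estimate fits the tail function $R$ exactly, and one first-moment bound finishes the proof. Unlike these earlier works, we treat only independent summands.

For the examples, let $m>0$, $r\in\mathbb R$ and $\psi(y)=y^m\log^ry$. We use the Orlicz class $G(m,r)$ through its tail description: $\xi\in G(m,r)$ if $R(y)\le e^{-c\psi(y)}$ for some $c>0$ and all large $y$. Bounded variables belong to every class. The exponents $M,L$ are those of (Ostrovsky, 2004):

| Case | Range | $M$ | $L$ |
|---|---|---|---|
| (a) | $m<1$; or $m=1,\ r<0$ | $2m/(m+2)$ | $2r/(m+2)$ |
| (b) | $m=1,\ r\ge0$; or $1<m<2$; or $m=2,\ r<0$ | $m$ | $r$ |
| (c) | $m=2,\ r\ge0$; or $m>2$ | $2$ | $0$ |

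*Positive constants $c,C$, and those implicit in $\asymp$, may depend on $m$, $r$ and the law of $\xi$, but never on $A$ or $x$.* We write $u_\pm=\max(\pm u,0)$.

## 2. Main result. Upper bounds. Two examples.

**Theorem 1.** *Let $\xi(i)$ and $\eta$ be as in Section 1, and put*

$$
Q_0(t)=\min\Big\{\inf_{z>0}\Big[e^{-t^2/(8z^2)}+\frac{H(z)}{z^2}\Big],\ e^{-\chi^*(t)}\Big\}.
$$

*For every $\sigma>0$ and $x\ge0$,*

$$
T(S,x)\le\mathbf E\,Q_0\big(\sigma x\sqrt{A/\eta}\big). \tag{3}
$$

*If $\sigma=1$, then $Q_0\le Q[R]$, and so (2) holds.*

**Proof.** Condition on $\eta=n$ and put $U=n^{-1/2}\sum_{i\le n}\xi(i)$. Replacing $\xi$ by $-\xi$ does not change $Q_0$, so it suffices to prove $\mathbf P(U\ge t)\le Q_0(t)$ for $t\ge0$. Since $\mathbf Ee^{\lambda U}\le e^{\chi(\lambda)}$ and $\chi$ is even, Markov's inequality gives $\mathbf P(U\ge t)\le e^{-\chi^*(t)}$.

Now fix $z>0$. We may assume $H(z)\le z^2$, as otherwise the bracket in $Q_0$ exceeds $1$. Then $\mathbf E\xi_-^2\le2z^2$ by (1). For all real $u$,

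$$
e^{u-u_+^2/2}\le1+u+u_-^2/2, \tag{4}
$$

because $\log(1+u)\ge u-u^2/2$ for $u\ge0$, and $e^u\le1+u+u^2/2$ for $u\le0$.

Put $D=n^{-1}\sum_{i\le n}\xi(i)_+^2$ and $\lambda=t/(4z^2)$. Applying (4) to each $u=\lambda\xi(i)/\sqrt n$ and using independence, we get

$$
\mathbf Ee^{\lambda U-\lambda^2D/2}\le(1+\lambda^2z^2/n)^n\le e^{\lambda^2z^2}.
$$

Markov's inequality therefore gives

$$
\mathbf P(U\ge t,\ D\le2z^2)\le e^{-\lambda t+2\lambda^2z^2}=e^{-t^2/(8z^2)}.
$$

The terms with $\xi(i)\le z$ contribute at most $z^2$ to $D$. Hence, by Markov's inequality and (1),

$$
\mathbf P(D>2z^2)\le\mathbf P\Big(\frac1n\sum_{i\le n}\xi(i)^2\mathbf 1_{\{\xi(i)>z\}}>z^2\Big)\le\frac{H(z)}{z^2}.
$$

Adding the last two bounds proves (3).

Finally let $\sigma=1$. We have $Q_0\le1$, and only those $z$ with $H(z)<1/4$ can make $W[R]$ smaller than $1$. For such $z$, the inequality $1\le z^2+2H(z)$ gives $z^2>1/2$, so $H(z)/z^2\le2H(z)$. Thus $Q_0\le Q[R]$. $\square$

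**Remark (other normalizations).** Read literally, (2) holds for all laws of variance $\sigma^2$, all $\eta$ and all $x\ge0$ if and only if $\sigma^2\ge1/2$.

Suppose $\sigma^2\ge1/2$. We need $\mathbf P(U\ge t)\le4e^{-t^2/(8z^2)}+4H(z)$. This follows from the proof above if $z^2\ge1/4$, and it is trivial if $t^2<2z^2$. In the remaining case $z^2/\sigma^2\le1/2$, and Cantelli's inequality $\mathbf P(U\ge t)\le\sigma^2/(\sigma^2+t^2)$ gives

$$
\mathbf P(U\ge t)\le\frac1{1+2z^2/\sigma^2}\le1-\frac{z^2}{\sigma^2}\le\frac{2H(z)}{\sigma^2}\le4H(z).
$$

Suppose $\sigma^2<1/2$. Letting $z\downarrow0$ shows that $Q[R](t)\le4H(0)$ for $t>0$. Fix $p\in(0,1/2)$ with $(1-2p)^2>2\sigma^2$. Let $\xi$ take the values $a,b,-b'$ with probabilities $1-2p,p,p$, where $a>0$ is small and $b,b'>0$ are determined by the mean and variance. As $a\downarrow0$, both $b$ and $b'$ tend to $\sigma/\sqrt{2p}$, so $4H(0)\to2\sigma^2$. But for $\eta\equiv2$ and $x=\sqrt2\,a/\sigma$ we have $T(S,x)\ge(1-2p)^2$, contradicting (2).

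Restricting to $x\ge2$ does not remove the need to normalize. For $\xi=\pm\sigma$, $\eta\equiv4$ and $x=2$, inequality (2) would give $1/16\le2\sigma^2$.

**Example 1.** Let $\xi\in G(m,r)$ and $\mathbf P(\eta=n)=A^{-1}(1-1/A)^{n-1}$ for $n\ge1$. Then $V_G(x)=\sup_{A\ge2}T(S,x)$ satisfies

$$
V_G(x)\le C\exp\big(-c\,x^{2M/(M+2)}(\log x)^{2L/(M+2)}\big),\qquad x\ge2. \tag{5}
$$

**Example 2.** Let $\xi\in G(m,r)$ and let $\eta-1$ be Poisson with mean $A-1$. Then $V_P(x)=\sup_{A\ge2}T(S,x)$ satisfies

$$
V_P(x)\le C\exp\big(-c\,x^{2M/(M+2)}(\log x)^{(2L+M)/(M+2)}\big),\qquad x\ge2. \tag{6}
$$

**Proof of both examples.** We may take $\sigma=1$ and $x$ large. If $s\ge1$ and $A(s-1)\le\kappa$, then

$$
\begin{aligned}
\mathbf Es^\eta&=\frac{s}{s-A(s-1)}\le\frac1{1-\kappa}&&\text{(geometric law, }\kappa<1),\\
\mathbf Es^\eta&=s\,e^{(A-1)(s-1)}\le e^\kappa&&\text{(Poisson law).}
\end{aligned} \tag{7}
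$$

*Case (a).* Put $k=0$ for the geometric law and $k=1$ for the Poisson law. Use (7) with $s=e^{\theta/A}$ and $\kappa=e^\theta-1$, taking $\theta=\log(3/2)$ and $\theta=\log y$ respectively. Markov's inequality gives $\mathbf P(\eta>Ay)\le\exp(-cy\log^ky)$ for large $y$. Also $H(z)\le C\sqrt{R(z)}$, because $R(v)\le\sqrt{R(z)R(v)}$ for $v\ge z$ and $R$ decays faster than any power.

Splitting the expectation in (3) at $\eta=Ay$, we obtain, for large $y$ and $z$,

$$
T(S,x)\le e^{-cy\log^ky}+e^{-x^2/(8yz^2)}+e^{-c\psi(z)}.
$$

Choose

$$
u=x^{m/(m+1)}(\log x)^{(r+km/2)/(m+1)},\qquad y=\frac u{\log^ku},\qquad z=\Big(\frac u{\log^ru}\Big)^{1/m}.
$$

Then $y\log^ky\asymp\psi(z)\asymp u$ and $uyz^2\asymp x^2$, so $T(S,x)\le3e^{-cu}$. This proves (5) and (6), since in case (a)

$$
\frac{2M}{M+2}=\frac m{m+1},\qquad\frac{2L+kM}{M+2}=\frac{r+km/2}{m+1}.
$$

*Cases (b) and (c).* Here the classical generating-function bound for compound sums gives more than is claimed. The function $K(\lambda)=\lambda^2\,\mathbf E\xi^2e^{\lambda|\xi|}$ is finite for small $\lambda>0$ and tends to $0$ with $\lambda$. Take $s=\mathbf Ee^{\pm\lambda\xi/\sqrt A}$. From $1+v\le e^v\le1+v+v^2e^{|v|}$ we get $0\le A(s-1)\le K(\lambda)$. Moreover $\mathbf Ee^{\pm\lambda S}=\mathbf Es^\eta$. Fixing $\lambda>0$ with $K(\lambda)\le1/2$ and using (7), we find

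$$
\max\{V_G(x),V_P(x)\}\le2e^{-cx}. \tag{8}
$$

This implies (5), and it implies (6) when $m<2$.

For the Poisson law and any $m>1$, define the large number $w=w(x)$ by $\psi(w)=\log x$. Put $\lambda=\varepsilon\psi(w)/w$, with a small fixed $\varepsilon\in(0,1/2)$. If $|\xi|\le w$, then $e^{\lambda|\xi|}\le x^\varepsilon$. If $|\xi|>w$, then $\lambda|\xi|\le\varepsilon\psi(|\xi|)$, since $\psi(y)/y$ is eventually increasing. Therefore

$$
K(\lambda)\le(\log x)^2(x^\varepsilon+C)\le x
$$

for large $x$. As $\lambda\to\infty$, (7) gives

$$
V_P(x)\le e^{x-\lambda x}\le e^{-c\rho(x)},\qquad
\rho(x):=\frac{x\log x}{w(x)}\asymp x(\log x)^{1-1/m}(\log\log x)^{r/m}. \tag{9}
$$

For $m\ge2$ this implies (6), whose rate is $x(\log x)^{(1+L)/2}$. $\square$

## 3. Lower bounds.

For $m>1$, the estimates (8) for $V_G$ and (9) for $V_P$ have the right order. Related tail estimates for a fixed law of $\eta$ can be found in (Borovkov, 1995) and (Asmussen et al., 2017).

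**Theorem 2.** *Let $m>1$, and fix a centered law with $e^{-C\psi(y)}\le R(y)\le e^{-c\psi(y)}$ for large $y$. Then, as $x\to\infty$,*

$$
-\log V_G(x)\asymp x,\qquad-\log V_P(x)\asymp x(\log x)^{1-1/m}(\log\log x)^{r/m}.
$$

**Proof.** By (8) and (9), only lower bounds for $V_G$ and $V_P$ are needed. Take $A=2$, $w>0$ and $n=\lceil\sqrt2\,\sigma x/w\rceil$. Requiring that $\eta=n$, and that all $n$ summands be at least $w$ or all be at most $-w$, gives

$$
T(S,x)\ge\mathbf P(\eta=n)\,R(w)^n.
$$

For the geometric law $\mathbf P(\eta=n)=2^{-n}$. Any fixed $w$ with $R(w)>0$ then gives $V_G(x)\ge e^{-Cx}$.

For the Poisson law $\mathbf P(\eta=n)=e^{-1}/(n-1)!$. With $w=w(x)$ as in (9), both factors are at least $e^{-Cn\log x}$. Hence $V_P(x)\ge e^{-C\rho(x)}$. $\square$

Theorem 2 of (Migdashiev, Ostrovsky, 2004) asserts that the rates in (5) and (6) are sharp for every $m>1$, and its proof uses a fixed law of the kind just considered. Our Theorem 2 shows that this assertion must be restricted. For such laws, (5) is sharp exactly in case (c), and (6) is sharp exactly when $(m,r)=(2,0)$.

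## References

Asmussen S., Hashorva E., Laub P.J., Taimre T., 2017. Tail asymptotics of light-tailed Weibull-like sums. Probab. Math. Statist., **37**, no. 2; arXiv:1712.04070.

Bercu B., Touati A., 2008. Exponential inequalities for self-normalized martingales with applications. Ann. Appl. Probab., **18**, 1848–1869.

Borovkov A.A., 1995. Unimprovable exponential bounds for distributions of sums of a random number of random variables. Teor. Veroyatnost. i Primenen., **40**, 260–269.

Delyon B., 2009. Exponential inequalities for sums of weakly dependent variables. Electron. J. Probab., **14**, 752–779.

Fan X., Grama I., Liu Q., 2017. Martingale inequalities of type Dzhaparidze and van Zanten. Statistics, **51**; arXiv:1404.4776.

Giraudo D., 2019. An exponential inequality for U-statistics of i.i.d. data. arXiv:1911.05502.

Lesigne E., Volný D., 2001. Large deviations for martingales. Stochastic Process. Appl., **96**, 143–159.

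Migdashiev B.M., Ostrovsky E.I., 2004. Exponential bounds for random sums. arXiv:math/0411616.

Ostrovsky E.I., 2004. Bide-side exponential and moment inequalities for tails of distributions of polynomial martingales. arXiv:math/0406532.
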